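# Limits of Relation Templates for Multi-Resolution Approximate Bisimulations: Incompleteness and Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Incrementally uniformly bounded ($\delta$-UB) systems with an asymptotically stable equilibrium admit finite multi-resolution approximate bisimulations on compact parts of the region of attraction. Synthesis algorithms search for the relation within a template and add abstract states when the search fails. We show that adding states cannot always compensate for the template.

We give an explicit polynomial map of degree seven on $\mathbb R^4$ that meets these hypotheses. At sufficiently fine resolution it has no finite bisimulation whose related sets are convex. The same holds for every fixed semialgebraic or o-minimal template.

We then bound the size that a semialgebraic template must have, in terms of the time $\tau$ needed to settle within the resolution. For every $\eta>0$ we construct a sampled, globally asymptotically stable polynomial vector field, in a dimension independent of $\eta$, that requires size $\exp(\Omega(\tau^{1-\eta}))$. For Lipschitz systems, size $\exp(O(\tau))$ times a polynomial in the inverse resolution suffices. The lower bounds hold for any finite number of abstract states.

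## I. Introduction

An approximate bisimulation certifies that a finite model follows a dynamical system within a prescribed error [2], [3]. In the multi-resolution version the error may vary over the state space [4]. The certificate has two costs: the number of abstract states, and the complexity of the set of concrete states related to each of them. In practice the second cost is fixed in advance by a template, such as balls or polytopes, and the first is increased until a certificate is found.

Coppola, Schnitzer, Giacobbe, Abate and Mazo [1] automate this approach by counterexample-guided synthesis with mesh refinement. They prove that a finite abstraction exists for every $\delta$-UB system on a compact subset of the region of attraction of an asymptotically stable equilibrium [1, Theorem 2]. Their proof relates the equilibrium to a sublevel set of a Lyapunov function, which need not belong to the template. They observe that the algorithm may therefore fail to terminate, and suggest more flexible polytopic templates as one remedy. This paper asks whether the existence theorem can be strengthened to hold within some template, and how rich that template would have to be.

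**Related work**: Delimpaltadakis and Gleizer [5] bound from below the number of states needed for a given accuracy. Here the number of states is unrestricted, and the resource is the shape of the related sets.

The closest results concern Lyapunov functions. Stable polynomial vector fields may have no local analytic Lyapunov function [6]–[8], or none in any polynomially bounded o-minimal structure [9]. Zhao, Zhao and Gan [10] prove exponential lower bounds on the degree of polynomial Lyapunov functions for exponentially stable polynomial systems. Such bounds do not transfer to abstractions. An abstraction may split a neighbourhood into many thin sets and pass them around long cycles, so that no related set is invariant (Example 1). Moreover, ellipsoids always suffice when the linearisation is stable (Proposition 1). A lower bound for abstractions must therefore handle time-varying enclosures. It must show that their accumulated over-approximation, the wrapping effect of interval analysis [11], cannot be avoided.

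Two devices in our constructions appear in this literature. Adding higher-order damping to a field with closed orbits is the method of [6], [7]. Running an internal flow forwards and then exactly backwards, with a chaotic internal flow for an exponential bound, is used in [10]. Our contribution is the argument that any sequence of simple enclosures, even one that starts arbitrarily thin, breaks this cancellation repeatedly and is driven away from the equilibrium.

**Main Contributions**: Theorem 1 gives a polynomial map on $\mathbb R^4$, with integer coefficients, that satisfies the hypotheses of [1, Theorem 2]. At sufficiently fine resolution it defeats all convex sets, including polytopes with any number of facets. It also defeats each fixed semialgebraic or o-minimal template.

Theorem 2 shows that, for time-one maps of polynomial vector fields, the size of a semialgebraic template may have to be exponential in $\tau^{1-\eta}$. The settling time $\tau$ in these examples is a power of the inverse resolution. Theorem 3 shows that $1-\eta$ cannot be replaced by an exponent larger than one.

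**Organisation**: Section II fixes the setting. Section III defines templates and states the two problems, which are answered in Sections IV and V. Section VI discusses the consequences. The main proofs are in the Appendix.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathcal B_r$ for the closed ball of radius $r$ at the origin. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. We consider transition systems $S$ given by a map $f:X\to X$, with every state initial.

**Assumption 1.** The set $X\subset\mathbb R^n$ is a compact neighbourhood of the origin, $f$ is continuous, $f(0)=0$, and $f^t\to0$ uniformly on $X$. ◁

The *settling time* is $\tau(\epsilon)\doteq\min\{t: f^t(X)\subseteq\mathcal B_\epsilon\}$.

Under Assumption 1 the iterates of $f$ are uniformly equicontinuous, since each is uniformly continuous and all but finitely many have small range. Hence $|f^t(x)-f^t(x')|\le\alpha(|x-x'|)$ for all $t$ and some class $\mathcal K$ function $\alpha$. Thus $S$ is $\delta$-UB, the origin is asymptotically stable, and the hypotheses of [1, Theorem 2] hold.

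**Definition 1** (Adapted from [1]). A *deterministic abstraction* is a finite set $\hat X$ with a map $\hat f:\hat X\to\hat X$. Each abstract state carries a point of $X$, which is used to measure distances. The *cells* of a relation $R\subseteq X\times\hat X$ are the sets $R(\hat x)\doteq\{x:(x,\hat x)\in R\}$. The relation is a *multi-resolution approximate bisimulation*, or *bisimulation* for short, if

1. the cells are nonempty and cover $X$,
2. $f(R(\hat x))\subseteq R(\hat f(\hat x))$ for all $\hat x$,
3. $|x-\hat x|\le\epsilon(x,\hat x)$ on $R$, where $\epsilon(\cdot,\cdot)$ is the prescribed resolution function.

If this function is a constant $\epsilon$, the bisimulation is *$\epsilon$-approximate*. ◁

In [1] the abstract states are distinct points, and $\hat f$ is the composition of $f$ with a quantiser. Our lower bounds include this case. Our upper bounds can be put in this form when $f$ is injective and $X$ has no isolated points. Indeed, they leave slack in condition 3, so the points can be made distinct, and then $f(\hat x)\mapsto\hat f(\hat x)$ extends to a quantiser onto $\hat X$.

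The lower bounds use the resolution only near the equilibrium.

**Definition 2.** A bisimulation is *$\epsilon$-confined* if, for some $\nu>0$, every cell meeting $\mathcal B_\nu$ is contained in $\mathcal B_\epsilon$. ◁

The resolution $u|\hat x|+v$ with $0\le u<1$, used in the experiments of [1], makes every bisimulation $\frac{3v}{1-u}$-confined: take $\nu=v/2$. In particular, $\epsilon$-approximate bisimulations are $3\epsilon$-confined.

## III. Relation Templates

**Definition 3.** A *template* is a family $\mathcal T$ of subsets of $\mathbb R^n$. A bisimulation is *drawn from* $\mathcal T$ if each cell has the form $L\cap X$ with $L\in\mathcal T$. ◁

**Definition 4.** The *size* of a semialgebraic set is the least sum of the degrees of the polynomials in a Boolean combination of sign conditions defining it.

The *fragmentation* $\beta_D(K)$ of an arbitrary set $K$ is the supremum of the number of path components of $K\cap Q$, over all semialgebraic $Q$ of size at most $D$. A template is *tame* if $\beta_D$ is bounded on it for every $D$. ◁

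The sign conditions of $s$ polynomials of degree at most $d$ on $\mathbb R^n$ have $(O(sd))^n$ connected components in total, each path connected [12]. Therefore
$$\beta_D(K)\le C_n\,(\operatorname{size}(K)+D)^{2n}.\tag{1}$$
So every semialgebraic template given by a fixed formula with real parameters is tame.

More generally, cell decomposition uniformly bounds the number of path components in any family definable in an o-minimal expansion of the real field [13, Ch. 3]. All such families are tame. By [14], they include the sublevel sets of a fixed neural architecture with ReLU, sigmoid or tanh activations.

The balls and scaled Voronoi cells of [1] are convex. The latter have no a priori bound on their number of facets, so we treat convex templates separately.

Extra abstract states often make up for a poor template.

**Example 1.** Let $f$ be the planar rotation by $45^\circ$, scaled by $0.9$. No square is mapped into itself, since $0.9\sqrt2>1$. However, for any square $K$ centred at the origin, $f^2(K)\subset K$. The squares $K$ and $f(K)$ therefore satisfy condition 2 along a cycle of two abstract states. ◁

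**Proposition 1.** Let Assumption 1 hold, and let $f$ be differentiable at the origin with Jacobian of spectral radius less than one. Then for every $\epsilon>0$ there is an $\epsilon$-approximate bisimulation drawn from the ellipsoids. □

The proof is in Appendix A. Without the hypothesis on the Jacobian, two questions remain.

**Problem Statement 1.** Decide whether some convex or tame template yields bisimulations of every constant resolution, for all polynomial maps of a given dimension that satisfy Assumption 1. ◁

**Problem Statement 2.** Let $\Sigma(\epsilon)$ be the least $s$ such that $S$ has an $\epsilon$-approximate bisimulation drawn from the semialgebraic sets of size at most $s$. Determine how fast $\Sigma(\epsilon)$ can grow. ◁

Both lower bounds start from one observation. Call $K_0,K_1,\dots$ an *enclosure sequence* if $f(K_t)\subseteq K_{t+1}$ for all $t$.

**Lemma 1.** Let Assumption 1 hold and let $R$ be $\epsilon$-confined. There is $\nu'>0$ such that every cell meeting $\mathcal B_{\nu'}$ starts an enclosure sequence of cells contained in $\mathcal B_\epsilon$.

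**Proof:** Choose $\nu'$ so that $\mathcal B_{\nu'}\subseteq X$ and orbits from $\mathcal B_{\nu'}$ stay in $\mathcal B_\nu$. Let $x\in R(\hat x)\cap\mathcal B_{\nu'}$ and put $K_t\doteq R(\hat f^t(\hat x))$. This is an enclosure sequence. Each $K_t$ contains $f^t(x)\in\mathcal B_\nu$, and so lies in $\mathcal B_\epsilon$. □

## IV. Incompleteness of Fixed Templates

Write $x=(z,y)\in\mathbb C^2=\mathbb R^4$, with $z=z_1+iz_2$ and $y=y_1+iy_2$. Consider
$$
\begin{aligned}
z^+&=\big(1-|x|^6+|z|^2z_1y_1+i|z|^4\big)\,z,\\
y^+&=\big(1-|x|^6+|z|^2z_1y_1+2i|y|^2z_1z_2\big)\,y .
\end{aligned}\tag{2}
$$

**Theorem 1.** The map (2) satisfies Assumption 1 on some $X$. For every such $X$ the following hold.

1. There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every $\epsilon$-confined bisimulation has a nonconvex cell contained in $\mathcal B_\epsilon$.
2. For every $k\ge1$ there is $\epsilon_k>0$ such that, for $\epsilon\le\epsilon_k$, every $\epsilon$-confined bisimulation has a cell $K\subseteq\mathcal B_\epsilon$ with $\beta_{12}(K)>k$. □

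The proof is in Appendix B. Near the origin, $z$ turns slowly. When $|y|\gg|z|$, the phase of $y$ winds and unwinds many times during each turn of $z$. Twice per turn, $|x|$ is multiplied by a factor that depends on this phase, and along a true orbit the two factors cancel to leading order.

A set of small fragmentation that contains many windings must also contain a shortcut between two of them. The shortcut carries every value of the phase, including those for which the next factor is large. The enclosure therefore grows at both events and never pays the growth back.

If a cell $L\cap X$ lies in $\mathcal B_\epsilon\subseteq X$, it equals $L\cap\mathcal B_\epsilon$. It is then convex whenever $L$ is, and
$$\beta_D(L\cap X)\le\beta_{D+2}(L).\tag{3}$$
This gives a negative answer to Problem Statement 1 in dimension four.

**Corollary 1.** Let $\mathcal T$ be tame or consist of convex sets, and let $0\le u<1$. For all sufficiently small $v>0$, system (2) on such an $X$ has no bisimulation drawn from $\mathcal T$ with resolution $u|\hat x|+v$. □

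## V. Size of Semialgebraic Templates

One might instead let the template grow as the resolution becomes finer. For sampled polynomial systems, polynomial growth is not enough.

**Theorem 2.** There is a dimension $n_0$ with the following property. For every $\eta\in(0,1)$ there are $q\ge2$, $D$, $c>0$, and a polynomial vector field on $\mathbb R^{n_0}$ with globally asymptotically stable origin, whose time-one map satisfies the following on every compact forward invariant neighbourhood $X$ of the origin.

1. Assumption 1 holds, and $\tau(\epsilon)\asymp\epsilon^{-q}$ as $\epsilon\to0$.
2. For all sufficiently small $\epsilon$, every $\epsilon$-confined bisimulation has a cell $K\subseteq\mathcal B_\epsilon$ with
$$\beta_D(K)\ge\exp\big(c\,\epsilon^{-(1-\eta)q}\big).\qquad□$$

The proof, in Appendix C, replaces the winding phase by a hyperbolic flow. This creates exponentially many strands, but a single orbit traces only a few of them during one turn. An abstraction with enough states could then try to keep the orbits in separate thin cells. We prevent this by coupling the hyperbolic flow to $\log|x|$, so that even very thin cells are eventually stretched.

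**Theorem 3.** Let Assumption 1 hold, let $f$ be $\Lambda$-Lipschitz, and let $0<\epsilon\le1$. There is an $\epsilon$-approximate bisimulation drawn from the unions of at most
$$C\big((1+\Lambda)^{\tau(\epsilon/2)}/\epsilon\big)^n$$
cubes, where $C$ depends only on $X$. □

The proof is a standard grid construction, given in Appendix D. Combining both theorems with (1) and (3) answers Problem Statement 2 up to the loss $\eta$.

**Corollary 2.** As $\epsilon\to0$, every Lipschitz system satisfying Assumption 1 has $\log\Sigma(\epsilon)=O(\tau(\epsilon/2)+\log(1/\epsilon))$. For the system of Theorem 2 there are $c',C'>0$ such that, for small $\epsilon$,
$$c'\,\tau(\epsilon)^{1-\eta}\le\log\Sigma(\epsilon)\le C'\,\tau(\epsilon).\qquad□$$

**Remark 1.** A sublevel set of a ReLU network with $m$ units has size at most $(m+1)2^m$, as one sees by listing activation patterns. For the system of Theorem 2, a ReLU template thus needs $\Omega(\tau(\epsilon)^{1-\eta})$ units for a single cell. ◁

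**Remark 2.** The lower bounds also hold for bisimulations with nonblocking nondeterministic abstractions. Since $S$ is deterministic, $f(R(\hat x))$ must then lie in the cell of *every* successor of $\hat x$. Keeping one successor per state returns us to Definition 1. ◁

## VI. Conclusions and Discussion

The existence theorem of [1] cannot be strengthened to any convex or tame template, even for polynomial maps on $\mathbb R^4$. On system (2) at fine resolution, no sound procedure restricted to such a template can succeed, whatever its clustering and refinement rules. Proposition 1 shows that, for differentiable maps, this obstruction requires an equilibrium whose linearisation is not asymptotically stable.

A second remedy suggested in [1] is nondeterminism at the equilibrium. By Remark 2, this helps only if the cells of the bisimulation may leave the template. For instance, one can certify a one-sided simulation on small cubes and merge the cubes into one cell, as in Theorem 3. Theorem 2 shows that an exponential cost of this kind is unavoidable for semialgebraic cells.

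Our results have three limitations. Theorem 1 gives no rate for $\epsilon_k$. The map in Theorem 2 is a sampled polynomial flow obtained by an approximation argument, and we do not know whether the exponential bound holds for polynomial maps. We also leave Problem Statement 1 unsettled in dimensions two and three.

## Appendix

### A. Proposition 1

Choose an inner-product norm in which the Jacobian is a strict contraction. A small ball $E\subseteq X\cap\mathcal B_{\epsilon/2}$ of this norm is forward invariant. Pick $T\ge1$ and $h_T>0$ with $f^T(X)+\mathcal B_{h_T}\subseteq E$.

For $t=T-1,\dots,0$, choose $h_t\in(0,\epsilon/2]$ such that $|x-x'|\le h_t$ implies $|f(x)-f(x')|\le h_{t+1}$. Let $\{x_i\}$ be a finite $h_0$-net of $X$. For $t<T$, the state $(i,t)$ carries $f^t(x_i)$ and has cell $(f^t(x_i)+\mathcal B_{h_t})\cap X$. Its successor is $(i,t+1)$, where all $(i,T)$ denote one absorbing state that carries $0$ and has cell $E$. The conditions of Definition 1 hold by construction. □

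### B. Theorem 1

**The undamped flow.** Put $r=|x|$ and
$$a=|z|^4,\qquad b=|z|^2z_1y_1,\qquad c=2|y|^2z_1z_2 .$$
Let $\Phi$ be the flow of $\dot z=(b+ia)z$, $\dot y=(b+ic)y$. By homogeneity,
$$\Phi_t(\mu x)=\mu\,\Phi_{\mu^4t}(x)\qquad(\mu>0).\tag{4}$$
For $z,y\ne0$ define
$$N=|y|/|z|,\quad\varphi=\arg z,\quad\psi=\arg y,\quad w=N\sin\varphi,\quad\chi=\psi-w^2+\pi/4 .$$
Along $\Phi$ the ratio $N$ is constant, and
$$\dot\varphi=a,\qquad\dot w=Na\cos\varphi,\qquad\dot\psi=c=2w\dot w,\qquad\dot r/r=b=\dot w\cos\psi .$$
So $\chi$ is constant too. Let
$$E(w)=e^{-iw^2}\int_0^we^{i\xi^2}d\xi,\qquad U=\operatorname{Re}\big(e^{i\psi}E(w)\big),\qquad V=re^{-U}.$$
The Fresnel integral is bounded, so $V\asymp r$. From $E'=1-2iwE$ we get $\dot U=b$, so $V$ is constant. Hence the orbit closes when $\varphi$ has advanced by $2\pi$.

The Fresnel integral equals $\operatorname{sgn}(w)\frac{\sqrt\pi}{2}e^{i\pi/4}+O(1/|w|)$, which gives
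$$U=\tfrac{\sqrt\pi}{2}\operatorname{sgn}(w)\cos\chi+O(1/|w|).\tag{5}$$
The period is $\int_0^{2\pi}|z|^{-4}d\varphi=(1+N^2)^2V^{-4}\int_0^{2\pi}e^{-4U}d\varphi$. Let $\sigma=\pm1$. By (5), the orbit through a point with $\sigma\sin\varphi\ge1/2$ has period
$$\pi(1+N^2)^2r^{-4}\big(1+e^{4\sqrt\pi\,\sigma\cos\chi}+o(1)\big),\tag{6}$$
uniformly as $N\to\infty$.

**Stability.** For small $r$, the map (2) is an Euler step for $\Phi$ of length $h=(1-r^6)^{-1}$, followed by scaling by $1-r^6$. The scaling does not affect $w$ or $\psi$.

Let $z,y\ne0$ and $\zeta=|z|/r$. Then $N\le1/\zeta$, $a=\zeta^4r^4$, $|b|\le\zeta^3r^4$ and $|c|\le\zeta^2r^4$. We have $w=-|y|\operatorname{Im}(1/z)$ and
$$\frac{|1+hb+ihc|}{1+hb+iha}=1-iha+O(\zeta^4r^8).$$
The increments over one step are therefore
$$\Delta w=h\dot w+O(\zeta^3r^8)=O(\zeta^3r^4),\qquad\Delta\psi=h\dot\psi+O(\zeta^4r^8)=O(\zeta^2r^4).$$
The equation for $E$ gives $E'=O(\zeta^{-1})$ and $E''=O(\zeta^{-2})$ on the step. Taylor's formula then yields $\Delta U=hb+O(r^8)$, with an absolute constant. Also $\Delta\log r=-r^6+hb+O(r^8)$. Hence
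$$\Delta\log V=-r^6+O(r^8).$$
On the invariant planes $z=0$ and $y=0$ we have $b=0$, and the same estimate holds with $V=r$.

Since $V\asymp r$, it follows that $f^t\to0$ uniformly on a small ball $\mathcal B_{r_0}$. The set $X=\bigcup_{t\ge0}f^t(\mathcal B_{r_0})$ equals a finite subunion, and it satisfies Assumption 1.

**Comparison with the flow.** For every $T$ there is $C_T$ such that, for all sufficiently small $x$ with $z,y\neq0$,
$$|f^t(x)-\Phi_t(x)|\le C_T|x|^3\qquad\text{for integers }0\le t\le T|x|^{-4}.\tag{7}$$
Indeed, after rescaling space by $\rho=|x|$, the map is an Euler scheme with step $\rho^4$, perturbed by $O(\rho^6)$ per step. The rescaled orbit of $\Phi$ is bounded because $V\asymp r$. The discrete Grönwall inequality bounds the rescaled error by $C_T\rho^2$.

**Part 1.** Fix a large $N$. Every interval of length $1/2$ has a subinterval of length $1/10$ on which $|\sin\varphi|\ge1/10$. On that subinterval, $N^2\sin^2\varphi$ varies by more than $2\pi$. This proves:

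(∗) For all $\varphi_*,\psi_*$ there is a sign $\sigma$ such that $\chi$ takes every value modulo $2\pi$ on the set $\{|\varphi-\varphi_*|\le1/4,\ \sigma\sin\varphi\ge1/10,\ \psi=\psi_*\}$.

Let $\mathcal P(\rho)=\{|z|\le\rho,\ |y|\le N\rho\}$. Consider the functionals $\operatorname{Re}(\bar\alpha_1z+\bar\alpha_2y/N)$ with $|\alpha_1|+|\alpha_2|=1$. Each has maximum $\rho$ on $\mathcal P(\rho)$. With $\varphi_*=\arg\alpha_1$ and $\psi_*=\arg\alpha_2$, its value is at least $0.96|z|$ at any point of ratio $N$ in the set of (∗).

*Doubling.* Let $(K_t)$ be a convex enclosure sequence with $\mathcal P(\rho)\subseteq K_0$. We claim that some $K_t$ contains $\mathcal P(2\rho)$, provided $\rho$ is at most an absolute constant $\epsilon_0$.

Given a functional, use (∗) to choose $x_*$ of ratio $N$ with $|z|=4\rho$ and $\sigma\cos\chi=1$. By (5), the point $x'$ of its orbit with $\sin\varphi=-\sigma$ has
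$$|z|=4\rho\, e^{-\sqrt\pi+O(1/N)}<\rho.$$
Thus $\mu x'\in K_0$ for all $\mu\in[0.9,1]$.

The period of $x'$ is $O(\rho^{-4})$. Take $t=\lceil T\rho^{-4}\rceil$, with $T$ large and independent of the functional. By (4), $\Phi_t(\mu x')=\mu x_*$ for some $\mu\in[0.9,1]$. By (7), the functional exceeds $3\rho$ somewhere on $K_t$. As this holds for every functional, the closure of $K_t$ contains $\mathcal P(3\rho)$. By convexity, $K_t\supseteq\mathcal P(2\rho)$.

*Initialisation.* Let $R$ be $\epsilon$-confined with $\epsilon\le\epsilon_0$, and suppose all cells in $\mathcal B_\epsilon$ are convex. On a ray of ratio $N$, take the segment $\rho\le r\le2\rho$, where $2\rho\le\nu'$. Some cell $K_0$ contains a subsegment of length $\rho/(2|\hat X|)$. Let $(K_t)$ be the sequence of Lemma 1, and let $x$ be the outer endpoint of the subsegment.

Take $t=\lceil T\rho^{-4}\rceil$, with $T$ large in terms of $|\hat X|$ but independent of $\rho$. By (4), the $\Phi_t$-image of the subsegment contains a multiple, by a factor in $[1/2,1]$, of every point on the orbit of $x$. By (∗), each functional is at least a fixed positive multiple of $\rho$ somewhere on that orbit.

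For $\rho$ small enough, (7) shows that each functional is positive somewhere on $K_t$. So the origin is an interior point of $K_t$. Repeated doubling now contradicts $K_t\subseteq\mathcal B_\epsilon$.

**Part 2.** Fix $N_0$ large in terms of $k$. For $\rho\le1$ define the window
$$\mathcal W(\sigma,\rho)=\{\rho\le r\le1.001\rho,\ |N-N_0|\le\rho,\ \sigma\sin\varphi\ge1/2\}.$$
Its intersection with $\{y_1\ge0\}$ or with $\{y_1\le0\}$ is a *half-window*. A half-window has size at most $12$.

A *$(\sigma,\rho,\mu)$-seed* is a path in $\mathcal W(\sigma,\rho)$ along which $\sigma\cos\chi\le-1/2$, and whose endpoints have periods differing by a factor of at least $1+\mu$.

**Lemma 2.** For every $\mu>0$ there is $\rho_\mu>0$, depending only on $\mu$ and $k$, with the following property. Let $(K_t)$ be an enclosure sequence with $\beta_{12}(K_t)\le k$ for all $t$. If $K_0$ contains a $(\sigma,\rho,\mu)$-seed with $\rho\le\rho_\mu$, then some $K_t$ contains a $(-\sigma,\rho',0.01)$-seed with $\rho'\ge2\rho$.

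**Proof:** Let $\gamma$ be the seed. Take $t=\lceil T\rho^{-4}\rceil$, with $T=T(N_0,\mu)$ so large that the numbers of turns made by the two endpoints under $\Phi$ differ by at least five. Then $\varphi$ sweeps a full circle along $\Phi_t(\gamma)$.

We can thus choose at least $N_0^2/50$ points on $\Phi_t(\gamma)$ with $-\sigma w\in[0.6N_0,0.9N_0]$, whose values of $w^2$ are at least $6\pi$ apart. By (5), the flow has multiplied the norm of each by
$$\exp\big(-\sqrt\pi\,\sigma\cos\chi+O(1/N_0)\big).$$
Their norms therefore lie in $[2.3\rho,6\rho]$.

By (7), for small $\rho$ the corresponding points of $f^t(\gamma)\subseteq K_t$ satisfy
$$2\rho\le r\le7\rho,\qquad|N-N_0|\le2\rho,\qquad-\sigma\sin\varphi\ge1/2,$$
and their values of $w^2$ are at least $5\pi$ apart. They are covered by an absolute number of half-windows with parameters $(-\sigma,\rho')$, where $2\rho\le\rho'\le7\rho$.

Since $N_0$ is large, one half-window contains more than $k$ of these points. Two of them are then joined by a path in $K_t$ within that half-window. Along this path $\psi$ stays in a half-circle, so a continuous lift of $\chi$ changes by at least $4\pi$.

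Hence there is a subpath on which $\sigma\cos\chi\le-1/2$, with values $-1$ and $-1/2$ at its ends. By (6), the periods of these ends differ by a factor of at least
$$\frac{1+e^{-2\sqrt\pi}}{1+e^{-4\sqrt\pi}}\cdot1.001^{-4}-o(1)>1.01 .\qquad□$$

Put $\epsilon_k=\rho_{0.01}$. Let $R$ be $\epsilon$-confined with $\epsilon\le\epsilon_k$, and suppose all cells in $\mathcal B_\epsilon$ have $\beta_{12}\le k$.

On the ray with $N=N_0$, $\sin\varphi=1$ and $\cos\chi=-1$, take the segment $\rho\le r\le1.001\rho$, where $2\rho\le\nu'$. It is covered by at most $k|\hat X|$ intervals, each inside a cell. Along a ray the period is proportional to $r^{-4}$. So some cell contains a $(1,\rho,\mu)$-seed, with $\mu>0$ independent of $\rho$.

Choose $\rho\le\rho_\mu$, and apply Lemma 2 to the sequence of Lemma 1. Every seed obtained lies in $\mathcal B_\epsilon$, so Lemma 2 applies again with $\mu=0.01$, indefinitely. The radius at least doubles each time, a contradiction. □

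### C. Theorem 2

**An algebraic hyperbolic flow.** Let
$$A=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad\lambda=3+2\sqrt2 .$$
Choose orthonormal eigenvectors with $Ae_\pm=\lambda^{\pm1}e_\pm$. Then $(1,0)=v_+e_++v_-e_-$ with $1/3<|v_\pm|<1$. On $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, the map $A$ fixes $p_+=(0,0)$ and $p_-=(1/2,0)$.

**Lemma 3.** There are an integer $n_1$, an even $d\ge2$, a homogeneous polynomial $g$ of degree $d$ on $\mathbb R^{n_1}$, and a homogeneous polynomial vector field $H$ of degree $d+1$ with $y\cdot H(y)=0$, such that the following hold.

1. The flow $\Psi$ of $H$ preserves a compact semialgebraic submanifold $M$ of the unit sphere.
2. On $M$ it has a global cross-section, parametrised by a homeomorphism $\iota$ from $\mathbb T^2$. The first return time $h(p)>0$ is Hölder continuous, and $\Psi_{h(p)}\iota(p)=\iota(Ap)$.
3. We have $|g|\le3$ on $M$, and $\pm g>2$ on the closed orbit through $\iota(p_\pm)$.

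**Proof:** We use three published facts.

- Every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set (Nash–Tognoli; see [15, Ch. 14]).
- On such a set, the orthogonal projection onto the tangent space is a regular map [15, Sec. 3.4]. It is thus a polynomial matrix divided by a polynomial that is positive on the set.
- A diffeomorphism of $\mathbb T^2$ sufficiently $C^1$-close to $A$ is conjugate to $A$ by a homeomorphism that is Hölder continuous, as is its inverse [16, Secs. 2.6 and 19.1].

Realise the mapping torus of $A$ as a nonsingular algebraic set $M_0\subset\mathbb R^{n_1-1}$. Approximate its suspension vector field in $C^1$ by a polynomial map, and project onto the tangent spaces. The resulting field still has a torus fibre as a global cross-section, and its return map is $C^1$-close to $A$. Clearing the positive denominator gives a polynomial field $G$, tangent to $M_0$, with the same oriented orbits.

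Write $y=(y_0,y')$, choose an odd $d'\ge\deg G$, and put
$$H_0(y)=\big(0,\,y_0^{d'}G(y'/y_0)\big),\qquad H=|y|^2H_0-(y\cdot H_0)\,y .$$
Let $M=\{|y|=1,\ y_0>0,\ y'/y_0\in M_0\}$. On $M$, the coordinate $\xi=y'/y_0$ obeys $\dot\xi=y_0^{d'-1}G(\xi)$, which is a positive time change of $G$. The return time is smooth on the section, so the third fact gives items 1 and 2.

Even polynomials separate the points of $M$. By the Stone–Weierstrass theorem, one of them satisfies item 3. Multiplying its monomials, and $H$, by powers of $|y|^2$ gives the stated degrees without changing anything on the sphere. □

**The system.** Let $n_0=n_1+2$, $x=(z,y)\in\mathbb C\times\mathbb R^{n_1}$ and $r=|x|$. Choose a large integer $j$, put $k=2j+2d+2$, and then choose an even $q>k$, so that
$$(q-k)\,\frac{j}{j+1}\ge(1-\eta)q.\tag{8}$$
Define the polynomials
$$a=|z|^{2j+2}|y|^dr^d,\qquad b=2(z_1^2-z_2^2)|z|^{2j}g(y)-r^{q-d},\qquad b'=2(z_1^2-z_2^2)|y|^{2j}r^d .$$
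The vector field is
$$\dot z=(r^db+ia)\,z,\qquad\dot y=r^db\,y+(b'-b)H(y).\tag{9}$$
On the invariant subspaces $z=0$ and $y=0$ we have $\dot r=-r^{q+1}$. Elsewhere put
$$\ell=\log r,\quad\varphi=\arg z,\quad s=\sin2\varphi,\quad\theta=\frac{y}{|y|},\quad N=\frac{|y|^{2j}}{|z|^{2j}},\quad\kappa=\frac{|y|^d}{r^d}.$$
Both $|z|$ and $|y|$ have logarithmic derivative $r^db$, so $N$ and $\kappa\in(0,1)$ are constant. Since $\dot s=2(z_1^2-z_2^2)|z|^{2j}|y|^dr^d$, system (9) becomes
$$\dot\varphi=\omega r^k,\qquad\dot\ell=g(\theta)\dot s-r^q,\qquad\dot\theta=(N\dot s-\kappa\dot\ell)H(\theta),\tag{10}$$
where $\omega=(|z|/r)^{2j+2}\kappa$ is constant. For $N\ge1$ we have $\omega\asymp N^{-1-1/j}$ and $\kappa\asymp1$. The last equation integrates to
$$\theta(t)=\Psi_{W(t)}\theta(0),\qquad W(t)=N\big(s(t)-s(0)\big)-\kappa\big(\ell(t)-\ell(0)\big).\tag{11}$$
From now on, implicit constants depend only on the vector field. In particular, they do not depend on $N$ or on the abstraction.

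**Stability.** Fix a solution. By (11), $g(\theta)=\Gamma(s,\ell)$ along it, where $\Gamma(s,\ell)=g(\Psi_{Ns-\kappa\ell}\vartheta)$ for a fixed unit vector $\vartheta$. Both $|\Gamma|$ and $|\partial_\ell\Gamma|$ are at most
$$C_0=\max_{|y|=1}\big(|g|+|H\cdot\nabla g|\big).$$
Let $F(s,\ell)$ be the value at $s=0$ of the solution of the scalar equation $d\ell/ds=\Gamma$ through $(s,\ell)$. For $|s|\le1$,
$$|F-\ell|\le C_0,\qquad e^{-C_0}\le\partial_\ell F\le e^{C_0},\qquad\partial_sF+\Gamma\,\partial_\ell F=0 .$$
So $\dot F=-r^q\partial_\ell F$, and $\frac{d}{dt}e^{-qF}\asymp1$. Every nonzero solution thus exists for all $t\ge0$ and satisfies
$$r(t)\asymp\big(r(0)^{-q}+t\big)^{-1/q}.\tag{12}$$
This proves global asymptotic stability and part 1.

**Seeds.** Fix an integer $\Lambda$ with $1/\Lambda\le h\le\Lambda$. A *chart* is a set $\{\Psi_u\iota(p)\}$, where $p$ ranges over an open disc of radius $1/10$ in $\mathbb R^2$, and $u$ ranges over an open subinterval of $[-2\Lambda,2\Lambda]$ shorter than $1/\Lambda$. Charts are open and cover $M$, and the coordinates $(p,u)$ are continuous on each. Fix a finite cover of $M$ by nonempty, relatively open semialgebraic *pieces*, each contained in a designated chart.

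With a small constant $c_0$ to be chosen below, fix the value
$$N=c_0\,\epsilon^{-(q-k)j/(j+1)}.\tag{13}$$
A *window* of sign $\sigma$ and radius $\rho$ is the set of $x$ that have this value of $N$, have $\theta$ in one given piece, and satisfy
$$\sigma s\le-1/2,\qquad\rho\le r\le2\rho .$$
Windows are semialgebraic, of size at most a constant $D$.

A *seed* is a path in a window. Its *width* is the absolute difference of $\langle p,e_\sigma\rangle$ between its endpoints. It is *wide* if its width is at least $\lambda^{-P}$, where $P=\lfloor N/(30\Lambda)\rfloor$.

**Lemma 4.** There are $c_0,c_1>0$ such that the following holds for small $\epsilon$. Let $(K_t)$ be an enclosure sequence in $\mathcal B_\epsilon$ with $\beta_D(K_t)\le e^{c_1N}$ for all $t$.

(a) If $K_0$ contains a seed of sign $+$ and positive width, then some $K_t$ contains a wide seed.

(b) If $K_0$ contains a wide seed of radius $\rho$, then some $K_t$ contains a wide seed of radius at least $2\rho$.

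**Proof:** We treat a seed of sign $+$ and radius $\rho$, and return to sign $-$ at the end.

Choose an integer $J_0\ge1$ such that $\pm g(\Psi_u\iota(p))>2$ whenever $|u|\le\Lambda$ and $p$ is within $6\lambda^{-J_0}$ of $p_\pm$. Put $J=200\Lambda^2J_0$ and $L=\lceil4\Lambda N\rceil$.

*Step 1: points with prescribed itineraries.* Choose $m\ge1$ so that $\lambda^m$ times the width is at least $4$. In case (b), take $m=P+1$.

Let $\bar p$ be the coordinate of a point of the seed at which $\langle p,e_+\rangle$ is midway between its endpoint values. Choose $p_*\in p_++\mathbb Z^2$ within distance $1$ of $A^m\bar p$. Along the seed, the $e_+$-component of $A^mp-p_*$ takes every value in $[-1,1]$, and its $e_-$-component stays in $[-2,2]$.

For each word $w\in\{0,1\}^L$ we may therefore choose a point $x_w$ of the seed, with chart coordinates $(p_w,u_w)$, such that
$$A^mp_w=p_*+v_+\sum_{i=1}^Lw_i\lambda^{-iJ}e_++\zeta_we_-,\qquad|\zeta_w|\le2 .$$
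Since $A^l(1,0)$ is an integer vector, $v_+\lambda^le_+\equiv-v_-\lambda^{-l}e_-$ modulo $\mathbb Z^2$. Hence, for $l\ge0$,
$$A^{m+l}p_w\equiv p_++v_+\sum_{iJ>l}w_i\lambda^{l-iJ}e_++\Big(\zeta_w\lambda^{-l}-v_-\sum_{iJ\le l}w_i\lambda^{iJ-l}\Big)e_- .\tag{14}$$

The flow $\Psi$ takes $\theta(x_w)$ to $\iota(A^mp_w)$ in time
$$W_w=-u_w+\sum_{l=0}^{m-1}h(A^lp_w).$$
For any two words and $0\le l<m$, we have $|A^lp_w-A^lp_{w'}|\le2\lambda^{l-m}+\lambda^{-l}$. As $h$ is Hölder, $W_w-W_{w'}=O(1)$, uniformly in $m$.

*Step 2: a common time.* For an integer $t_0\ge0$ put $\rho_1=(\rho^{-q}+t_0)^{-1/q}$.

In case (b), take $t_0=0$, and note that $|W_w|\le N/30+O(1)$. In case (a), choose $t_0$ so that $\kappa\log(\rho/\rho_1)=W_w+O(1)$ for all $w$. This is possible because the left side grows from $0$ to infinity in bounded increments.

Let $T=\lceil C_1/(\omega\rho_1^k)\rceil$, with $C_1$ a large constant. Since $\rho_1\le\epsilon$, (13) gives
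$$T\rho_1^q=O\big(C_1c_0^{1+1/j}\big).\tag{15}$$
We choose $c_0$ after $C_1$, so that this quantity is small and in particular at most one. By (12), the solutions from all the $x_w$ then have $r\asymp\rho_1$ and $\dot\varphi\asymp\omega\rho_1^k$ on $[t_0,t_0+T]$, with constants independent of $C_1$.

For $C_1$ large, each of these solutions crosses a whole interval of $\varphi$, of length $\pi/3$, on which $s\ge1/2$. The crossing takes at least a fixed fraction of $T$, and $T$ is large for small $\epsilon$. By averaging, there is an integer $t_1\in[t_0,t_0+T]$ at which $s\ge1/2$ for a fixed positive fraction of the words.

For these words, $s(t_1)-s(0)\in[1,2]$. In both cases, (11) gives
$$N/2\le W(t_1)-W_w\le3N.\tag{16}$$

*Step 3: a new seed.* For each of these words, choose a piece containing $\theta(t_1)$, and let $p'_w$ be the chart coordinate of $\theta(t_1)$. By (16), $p'_w\equiv A^{m+l}p_w$ for an integer $l$ with
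$$P\le N/(3\Lambda)\le l\le4\Lambda N.$$
So $p'_w$ equals the right side of (14) plus one of $O(1)$ integer vectors.

Classify the words by the piece, by $l$, by this integer vector, and by the interval $[2^i\rho,2^{i+1}\rho)$ containing $r(t_1)$. There are $O(N)$ classes, so one class contains $\Omega(2^L/N)$ words.

For that class, let $I=\{i:l-P<iJ\le l\}$. This is a subset of $\{1,\dots,L\}$ with $|I|\ge P/J-1$. The words of the class thus have $\Omega(2^{P/J}/N)$ distinct restrictions to $I$. Keep one word for each restriction. For a suitable $c_1>0$ and large $N$, more than $e^{c_1N}$ words remain.

Take two remaining words, and let $i$ be the largest index with $iJ\le l$ at which they differ. Then $i\in I$, and (14) gives
$$|\langle p'_w-p'_{w'},e_-\rangle|\ge\lambda^{iJ-l}\Big(|v_-|\Big(1-\frac1{\lambda^J-1}\Big)-4\lambda^{-J}\Big)\ge\frac{\lambda^{1-P}}4\ge\lambda^{-P}.$$
The points $f^{t_1}(x_w)$ of the remaining words all lie in $K_{t_1}$ and in a single window of sign $-$. There are more than $\beta_D(K_{t_1})$ of them, so two are joined by a path in $K_{t_1}$ within that window. This path is a wide seed, which proves (a).

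*Step 4: growth in case (b).* It remains to show $r(t_1)\ge2\rho$ for the words selected in Step 2. From (10) and (11),
$$(N-\kappa g(\theta))\,\dot\ell=g(\theta)\dot W-Nr^q.$$
Here $g(\theta)$ is a function of $W$ alone. After division by $N-\kappa g(\theta)$, the integral of the first term therefore depends only on the endpoint $W(t_1)$, which lies in $[N-O(1),\,2N+O(1)]$. Thus
$$\ell(t_1)-\ell(0)\ge\frac1N\int_0^{W(t_1)}g\big(\Psi_u\theta(0)\big)\,du-O(1/N)-2\int_0^{t_1}r^q\,dt.\tag{17}$$

If $l\ge0$ is at distance at least $J_0$ from $J\mathbb Z$, then (14) puts $A^{m+l}p_w$ within $6\lambda^{-J_0}$ of $p_+$. In that case $g>2$ until the next return to the section. Only indices $l\le3\Lambda N$ occur in (17). So the set of $u$ in the first integral with $g\le2$ has length at most
$$|W_w|+2J_0\Lambda\Big(\frac{3\Lambda N}{J}+2\Big)\le\frac N{30}+0.03N+O(1)\le\frac N{10}.$$
Since $g\ge-3$, the first term of (17) is at least $1.5-O(1/N)$. By (15), $2\int_0^{t_1}r^q\,dt\le1/2$ when $c_0$ is small. Hence $\ell(t_1)-\ell(0)\ge\log2$, as required.

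For a wide seed of sign $-$, replace $\Psi_u$, $A$, $h$, $g$, $s$, $W$ by $\Psi_{-u}$, $A^{-1}$, $h\circ A^{-1}$, $-g$, $-s$, $-W$, and exchange the subscripts $\pm$. In (10) and (11) this only changes the sign of the term containing $\kappa$, which case (b) does not use. □

**Part 2.** Let $R$ be $\epsilon$-confined, and suppose every cell in $\mathcal B_\epsilon$ has $\beta_D\le e^{c_1N}$. Take a window $Q$ of sign $+$ inside the ball $\mathcal B_{\nu'}$ of Lemma 1.

The function $\langle p,e_+\rangle$ takes infinitely many values on $Q$. The intersections of the cells with $Q$ cover $Q$ and have finitely many path components in total. So some cell contains a seed of sign $+$ and positive width.

Apply Lemma 4(a) to the sequence of Lemma 1, and then apply Lemma 4(b) repeatedly. This produces seeds of unbounded radius inside $\mathcal B_\epsilon$, a contradiction. Hence some cell in $\mathcal B_\epsilon$ has $\beta_D>e^{c_1N}$, and (8) and (13) give the stated bound. □

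### D. Theorem 3

Put $T=\tau(\epsilon/2)$ and $h=\epsilon/(4(1+\Lambda)^T)$. Take the closed cubes of a grid, of diameter $h$, that meet $X$. There are $O(h^{-n})$ of them. Draw an edge $Q\to Q'$ when $f(Q\cap X)$ meets $Q'$.

Pick $x_Q\in Q\cap X$, and let $U_t(Q)$ be the union of the final cubes of all walks of length $t$ from $Q$. Then $f(U_t(Q)\cap X)\subseteq U_{t+1}(Q)$. By induction, $U_t(Q)$ lies within $(1+\Lambda)^th$ of $f^t(x_Q)$.

Let $U_*=\bigcup_QU_T(Q)$, which is contained in $\mathcal B_{3\epsilon/4}$. Deleting the first edge of a walk shows $U_{T+1}(Q)\subseteq U_*$, so $U_*\cap X$ is forward invariant.

For $t<T$, the state $(Q,t)$ carries $f^t(x_Q)$ and has cell $U_t(Q)\cap X$. Its successor is $(Q,t+1)$, where all $(Q,T)$ denote one absorbing state that carries $0$ and has cell $U_*\cap X$. This is an $\epsilon$-approximate bisimulation of the required form. □
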